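# Exact Cost of Compensating for Equivariance via the Lens of Discrete Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariance constraints can reduce the expressive power of a 2-layer ReLU network. Chen et al. (2026) show that, for a finite group $G$, an equivariant network with $m|G|$ neurons always does at least as well as an unconstrained network with $m$ neurons. We prove that for layer-wise equivariant networks this bound cannot be lowered by a single neuron, for every faithful representation of dimension at least three and every $m\ge6$. Nor can weight sharing be guaranteed to save a single parameter. For every permutation group on at least three coordinates, the gap is as large as possible: on one task, $m$ unconstrained neurons have loss at most $\varepsilon$, while every invariant network with fewer than $m|G|$ neurons is within $\varepsilon$ of the loss of the zero predictor, or worse. The condition on the dimension is necessary, since $O(m+|G|)$ neurons always suffice in the plane.

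## 1 Introduction

Symmetry is usually built into a neural network by tying weights along the orbits of a group (Cohen & Welling, 2016). A feature in general position must then be computed once for every group element. Chen et al. (2026) study what this does to 2-layer ReLU networks. They compare general networks (GNs), general equivariant networks (GENs), which are constrained only through their output function, and layer-wise equivariant networks (LENs). Their examples show that the constraints can increase the loss at a fixed size. They also show that an enlargement by a factor $|G|$ always makes up for this.

These two results are far apart. The examples call for at most a doubling of the size, and a doubling is enough whenever the unconstrained network is itself invariant. In contrast, $|G|$ can be $n!$ for $n$ inputs. This paper determines the least $k$ for which

$$\inf_{F\in\text{LENs of size }k}\mathbb E_{x\sim P}\big[(F(x)-s(x))^2\big]\ \le\ \inf_{F\in\text{GNs of size }m}\mathbb E_{x\sim P}\big[(F(x)-s(x))^2\big]$$

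holds for all symmetric distributions $P$ and all invariant targets $s$.

**Optimality of the enlargement.** The answer is exactly $k=m|G|$, for every finite group acting faithfully in dimension $n\ge3$ and every $m\ge6$. The answer for GENs is the same, unless the group contains $-I$, in which case it is $m|G|/2$ up to two neurons. The lower bound allows arbitrary weights and hidden representations. The distribution has a continuous, everywhere positive density.

**An all-or-nothing threshold.** For every permutation group on $n\geq 3$ coordinates, we construct a task with $\mathbb E s^2=1$ on which the best losses are as follows.

| Model | Neurons | Best loss |
|---|---|---|
| GN | $m$ | $\le\varepsilon$ |
| GEN or LEN | $m\lvert G\rvert-1$ | $\ge1-\varepsilon$ |
| LEN | $m\lvert G\rvert$ | $0$ |

On the same task, every LEN with fewer free parameters than the GN has loss at least $1-\varepsilon$. Thus the reduction in hypothesis dimension that Chen et al. find in their example cannot be guaranteed in general.

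**Roles of the dimension and the distribution.** In the plane, the product $m|G|$ can be replaced by $25(m+|G|)$. In high dimension, the product remains necessary up to a constant for cyclic groups of odd order, even with standard Gaussian inputs.

To our knowledge, no matching lower bound for this enlargement was previously known.

## 2 Related Works

**Upper bounds.** Averaging over the group does not increase the loss on a symmetric task (Elesedy & Zaidi, 2021). This is the source of the bound $m|G|$. An exactly invariant 2-layer network becomes layer-wise equivariant after doubling its size (Agrawal & Ostrowski, 2022; Chen et al., 2026). Shahverdi et al. (2026) obtain layer-wise equivariance of deep equivariant networks under an identifiability assumption. For deep permutation-invariant models, Siegel et al. (2026) prove approximation rates comparable to those of unconstrained networks, and Bhattacharyya (2026) proves an additive parameter overhead on Boolean inputs.

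**Lower bounds.** Bökman & Kahl (2023, Appendix C) answer a question of Elesedy and Zaidi with small examples in which an unconstrained network beats layer-wise equivariant ones of the same size. Chen et al. give a target that takes three neurons as a GEN and six as a LEN. These are the closest earlier results. Maron et al. (2019) bound from below the tensor order needed for universality under the alternating group. Their result concerns the type of hidden representation, and gives no comparison with networks of each width $m$.

**Techniques.** We use two known ideas. The first comes from discrete tomography. A nonzero finitely supported signed measure with vanishing projections in $N$ directions has at least $2N$ atoms, and the regular $2N$-gon with alternating signs attains this bound (Rényi, 1952; Heppes, 1956; see Alpers & Larman, 2015). The second is the description of limits of shallow networks by generalized responses with multiplicities (Dereich & Kassing, 2023). We prove the versions we need. In a related spirit, Froese & Hertrich (2023) use labelled points to force the break lines of a network in fixed dimension.

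## 3 Problem Settings

**Groups.** The finite group $G$ acts faithfully and linearly on $\mathbb R^n$. After a change of coordinates, $G\subset O(n)$. Put $\Gamma=G\cup(-G)$ and $\bar G=\Gamma/\{\pm I\}$. Then $|\bar G|=|G|/2$ if $-I\in G$, and $|\bar G|=|G|$ otherwise. All hyperplanes pass through the origin, and $\bar G$ acts on them.

**General networks (GNs).** As in Chen et al., a network of size $k$ is
$$F(x)=\sum_{i=1}^k\beta_i\,\sigma(\langle\alpha_i,x\rangle),\qquad\sigma(t)=\max(t,0).$$
Outputs are scalar throughout. Using $\sigma(t)=(t+|t|)/2$ and merging parallel channel vectors $\alpha_i$, we obtain
$$F(x)=\ell(x)+\sum_{i=1}^rc_i|\langle a_i,x\rangle|,\qquad r\le k.\tag{1}$$
Here $\ell$ is linear, $c_i\ne0$, and the unit vectors $a_i$ are pairwise non-parallel. The *boundary hyperplanes* $a_i^\perp$ are those across which the gradient jumps. They and the coefficients $c_i$ are determined by $F$.

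**Equivariant networks (GENs and LENs).** A GEN is a network with $F\circ g=F$ for all $g\in G$. A LEN has a hidden representation $\psi$ that commutes with $\sigma$, and weight matrices satisfying $\psi_gW^{(1)}=W^{(1)}g$ and $W^{(2)}\psi_g=W^{(2)}$. Its number of *free parameters* is the dimension of the solution space of these linear equations. A GN of size $m$ has $m(n+1)$ parameters.

**Expressive power.** A *task* consists of an invariant distribution $P$ with finite second moment and an invariant target $s\in L^2(P)$. The loss is $\mathcal L(F)=\mathbb E_P(F-s)^2$. Let $\kappa_{\rm LEN}(m)$ be the least $k$ for which the inequality in Section 1 holds on every task. Define $\kappa_{\rm GEN}(m)$ in the same way.

If $F$ has size $m$, then $\mathcal QF=|G|^{-1}\sum_gF\circ g$ is a LEN of size $m|G|$, and $\mathcal L(\mathcal QF)\le\mathcal L(F)$ by convexity. This gives the known bound
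$$\kappa_{\rm GEN}(m)\le\kappa_{\rm LEN}(m)\le m|G|.\tag{2}$$

## 4 Free Orbits and Limits of Networks

This section develops three tools for the lower bound.

### 4.1 Small Equivariant Networks Have Few Free Orbits

A hyperplane is *free* if its stabilizer in $\bar G$ is trivial. Free hyperplanes exist, because their normals need only avoid the $\pm1$-eigenspaces of the elements of $\Gamma\setminus\{\pm I\}$. For any network $F$, let $\omega(F)$ be the number of orbits of free hyperplanes that contain a boundary hyperplane of $F$.

**Lemma 4.1.** *A GEN of size $k$ has $\omega(F)\le k/|\bar G|$. A LEN of size $k$ with $p$ free parameters has $\omega(F)\le k/|G|$, $\omega(F)\le p/(n+1)$, and $k\le p|G|$.*

*Proof.* The boundary hyperplanes of a GEN form an invariant set with at most $k$ elements. This proves the first claim.

In a LEN, each $\psi_g$ is a permutation matrix times a positive diagonal matrix (Godfrey et al., 2022; Bökman & Kahl, 2023), so $G$ permutes the neurons. If $g$ fixes neuron $i$, the corresponding diagonal entry is positive and of finite order. It therefore equals 1, and $g^\top\alpha_i=\alpha_i$. When $\alpha_i^\perp$ is free, this forces $g=I$. Hence at least $\omega(F)$ orbits of neurons have trivial stabilizer, and $k\ge\omega(F)|G|$.

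The weights on an orbit are determined by those of one neuron. Its output weight is arbitrary, and its channel vector is an arbitrary vector fixed by its stabilizer. So every orbit contributes at least one parameter, and an orbit with trivial stabilizer contributes $n+1$. The last two claims follow. ∎

### 4.2 Few Free Orbits Persist in the Limit

Since weights are unbounded, limits of networks can be discontinuous.

**Definition 4.2** (generalized response, after Dereich & Kassing, 2023). A *generalized response* is a function, defined almost everywhere, of the form
$$h(x)=\ell(x)+\sum_{a\in A}\langle J_a,x\rangle\,\mathbf 1[\langle a,x\rangle>0].$$
Here $\ell$ is linear, $A$ is a finite set of pairwise non-parallel nonzero vectors, and $J_a\ne0$. The hyperplane $a^\perp$ has *multiplicity* 1 if $J_a\in\mathbb Ra$, and 2 otherwise. We write $\mu(h)$ for the total multiplicity.

Replacing $(a,J_a)$ by $(-a,-J_a)$ changes only the linear term.

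Call an open set of hyperplanes *separated* if its translates under $\bar G$ are pairwise disjoint. Its members are then free and lie in different orbits. Call $h$ *$m$-deficient* if its total multiplicity in every separated open set is less than $m$. This property passes from $h$ to $h\circ g$ for $g\in\Gamma$.

**Lemma 4.3.** *Let $F_k$ be networks of bounded size with $\omega(F_k)<m$, bounded in $L^2$ on every ball. Then a subsequence converges almost everywhere to an $m$-deficient generalized response.*

The proof is in Appendix A.

### 4.3 Vanishing on Hyperplanes Implies Many Neurons

Let $n\ge3$ and let $w$ be a unit vector. Consider
$$h(x)=\sum_{v\in V}\langle J_v,x\rangle\,\mathbf 1[\langle w+v,x\rangle>0],\qquad V\subset w^\perp\text{ finite},\quad J_v\ne0.\tag{3}$$
We call $v\in V$ an *atom* and $\langle J_v,w\rangle$ its *charge*. An atom of charge zero has multiplicity 2.

For nonzero $d\in w^\perp$, the atom $v$ is *balanced along $d$* if
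$$\sum_{v'\in V\cap(v+\mathbb Rd)}J_{v'}\in\mathbb Rd.$$
In that case all atoms on the line $v+\mathbb Rd$ are balanced along $d$, and their charges sum to zero.

**Lemma 4.4.** *Let $h$ have the form (3). All directions below are nonzero vectors in $w^\perp$.*

1. *Let $S$ be a relatively open subset of $d^\perp$, and suppose that $h$ vanishes at all points of $S$ off the hyperplanes of $h$. If $v\in V$ and $(w+v)^\perp$ meets $S$, then $v$ is balanced along $d$.*
2. *If $V\ne\emptyset$ and all atoms are balanced along $N$ given pairwise non-parallel directions, then $\mu(h)\ge2N$.*
3. *If, in addition, some atom is balanced along two further directions, all $N+2$ being pairwise non-parallel, then $\mu(h)\ge2N+3$.*

*Proof.* (1) Since $w\in d^\perp$, the hyperplanes $(w+v)^\perp$ and $(w+v')^\perp$ have the same intersection with $d^\perp$ exactly when $v'-v\in\mathbb Rd$. Their orientations then agree. Choose a point of $S\cap(w+v)^\perp$ that lies on no different such intersection. Across $(w+v)^\perp$ at this point, the restriction of $h$ to $d^\perp$ changes by the linear function $\sum_{v'\in V\cap(v+\mathbb Rd)}\langle J_{v'},x\rangle$. As $h$ vanishes on both sides, this function vanishes on $d^\perp$.

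(2) Suppose an atom $v$ is balanced along $L$ pairwise non-parallel directions. The $L$ lines through $v$ meet only at $v$. This gives two facts.

- If $v$ has nonzero charge, there are at least $L$ atoms of the opposite sign.
- In any case there are at least $L-1$ other atoms, since $J_v$ is parallel to at most one of the directions.

If some charge is nonzero, applying the first fact twice gives $N$ atoms of each sign. Otherwise the second fact gives $N$ atoms of multiplicity 2.

(3) Let $v^*$ be the distinguished atom. Choose one of the two further directions, $d$, with $J_{v^*}\notin\mathbb Rd$. The line $\Lambda=v^*+\mathbb Rd$ contains at least two atoms, each balanced along at least $N+1$ directions. There are four cases.

- If $v^*$ has nonzero charge, there are at least $N+2$ atoms of the opposite sign. One of them lies on $\Lambda$ and yields $N+1$ atoms with the sign of $v^*$. Hence $\mu(h)\ge2N+3$.
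- If $v^*$ has charge zero and $\Lambda$ carries a nonzero charge, then $\Lambda$ carries both signs. Hence $\mu(h)\ge2(N+1)+2$.
- If all charges on $\Lambda$ vanish but some other charge does not, then $\mu(h)\ge2N+4$.
- If all charges vanish, there are at least $N+2$ atoms, so $\mu(h)\ge2N+4$. ∎

## 5 Optimality of the Enlargement

Put $\theta=1$ if some free hyperplane contains a nonzero vector fixed by $G$. Otherwise put $\theta=1/|\bar G|$.

**Theorem 5.1.** *Let $G\subset O(n)$ be finite, with $n\ge3$. Let $m\ge6$, $K\ge1$ and $0<\varepsilon<1$. There is a task with $\mathbb E_Ps^2=1$ such that:*

- *(a) some GN of size $m$ has loss at most $1-\theta+\varepsilon$;*
- *(b) some LEN of size $m|G|$ has loss zero;*
- *(c) every network $F$ of size at most $K$ with $\omega(F)<m$ has loss at least $1-\varepsilon$.*

*The density of $P$ is continuous, everywhere positive, and bounded by a multiple of a Gaussian density.*

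Part (c) does not require $F$ to be invariant. We first derive the consequences.

**Corollary 5.2.** *Let $n\ge3$ and $m\ge6$. Then*
$$\kappa_{\rm LEN}(m)=m|G|.$$
*If $-I\notin G$, then $\kappa_{\rm GEN}(m)=m|G|$. If $-I\in G$, then $m|G|/2\le\kappa_{\rm GEN}(m)\le m|G|/2+2$. Moreover, on some task a GN of size $m$ beats, by a fixed margin, all LENs with fewer than $m(n+1)$ free parameters.*

*Proof.* Take $K=m(n+1)|G|$ and $\varepsilon<\theta/2$. By Lemma 4.1, part (c) covers all GENs of size below $m|\bar G|$, all LENs of size below $m|G|$, and all LENs with fewer than $m(n+1)$ parameters. Comparing with (a) gives the lower bounds.

The upper bounds come from (2), except for GENs when $-I\in G$. In that case, for $F$ of size $m$, the average $\mathcal QF$ has at most $m|G|/2$ boundary hyperplanes. By $|t|=2\sigma(t)-t$, it takes one neuron for each of them and two for the linear remainder. ∎

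**Corollary 5.3.** *If $G$ is a group of permutations of $n\ge3$ coordinates, then $\theta=1$. Hence the table in Section 1 holds for all $m\ge6$ and $0<\varepsilon<1$.*

*Proof.* Let $\mathbf e=(1,\dots,1)$. A permutation matrix $g\ne I$ cannot act as $I$ on $\mathbf e^\perp$. It cannot act there as $-I$ either, since its trace would be $2-n<0$. So for generic $w\in\mathbf e^\perp$, the hyperplane $w^\perp$ is free and contains $\mathbf e$. ∎

### 5.1 A Network with a Rigid Zero Set

We construct a network $f$ of size $m$ that vanishes on a large set. Any network that vanishes wherever all translates of $f$ do, and is useful near a given point $x_0$, will need $m$ free orbits. A polygon of neurons handles even $m$. For odd $m$ we add three neurons that create two more zero patches.

**Example 5.4.** Write $m=2N$ or $m=2N+3$, with $N\ge2$. Choose the following data, whose existence is checked in Appendix B.

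**(C1)** A free hyperplane $H=w^\perp$ with $\|w\|=1$, and a unit vector $x_0\in H$ with $\Gamma x_0\cap H=\{\pm x_0\}$. The fraction of $g\in G$ with $gx_0=\pm x_0$ is $\theta$.

**(C2)** Consecutive vertices $v_0,\dots,v_{2N-1}\in H$ of an injective affine image of a regular $2N$-gon, with $\|v_k\|<1/4$. For some $\tau\in(0,1)$,
$$\langle v_0-v_1,x_0\rangle>2\tau,\qquad\langle v_1,x_0\rangle>2\tau,\qquad\langle v_k,x_0\rangle<-2\tau\quad(k\ge2).$$

**(C3)** For odd $m$ only, a unit vector $w'\in H$, with $H'=w'^\perp$. The hyperplanes $gH,gH'$, for $g\in\bar G$, are pairwise distinct, and $\Gamma x_0\cap H'=\emptyset$. There is a point $y_1\in H\cap H'$ with $\|y_1-x_0\|<\tau/8$ that lies on no other of these hyperplanes.

Let $U$ contain one unit normal of each hyperplane $gH$ and, for odd $m$, of each $gH'$. We choose it to include $w$ and, for odd $m$, $w'$. The edge vectors $d_j=v_j-v_{j+1}$, $0\le j<N$, are pairwise non-parallel.

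**(C4)** For each $j$, a nonzero point $z_j\in H\cap d_j^\perp$ that lies on no $u^\perp$ with $u\in U\setminus\{w\}$.

For small $\delta>0$, define
$$f_1(x)=\sum_{k=0}^{2N-1}(-1)^k\sigma(\langle w+\delta v_k,x\rangle),$$
and, for odd $m$,
$$\begin{aligned}f_2(x)&=2\sigma(\langle w',x\rangle)-\sigma(\langle w'+2\delta d_0,x\rangle)-\sigma(\langle w'-2\delta d_0,x\rangle)\\&=-\sigma\big(2\delta|\langle d_0,x\rangle|-|\langle w',x\rangle|\big).\end{aligned}$$
Set $f=f_1$ for even $m$, and $f=f_1+f_2$ for odd $m$. In both cases $f$ has $m$ neurons.

We record three properties. Write $W_u(\delta)=\{x:|\langle u,x\rangle|\le\delta\|x\|\}$ for the wedge around $u^\perp$.

First, $\sum_k(-1)^k(w+\delta v_k)=0$, because $N\ge2$. So $f_1$ is even and vanishes outside $W_w(\delta)$. Likewise $f_2$ is even and vanishes outside $W_{w'}(\delta)$.

Second, the involution $k\mapsto2j+1-k$ modulo $2N$ pairs vertices of opposite parity whose difference is parallel to $d_j$. Therefore
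$$f_1=0\quad\text{on }d_j^\perp\qquad(0\le j<N).\tag{4}$$

Third, for small $\delta$, conditions (C1)–(C3) give
$$f(x_0)=\delta\langle d_0,x_0\rangle>0,\qquad f(gx_0)=0\ \text{ whenever }gx_0\ne\pm x_0.\tag{5}$$

Let $\Phi=\mathcal Q(f^2)$. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

**Theorem 5.5** (rigidity). *For sufficiently small $\delta$, there is a $\Gamma$-invariant open set $\Omega\ni x_0$ with the following property. If $h$ is an $m$-deficient generalized response and $h^2/\Phi$ is locally integrable, then $h=0$ almost everywhere on $\Omega$.*

The proof is in Appendix C. Integrability forces $h$ to vanish outside the wedges and on patches of the hyperplanes in (4). Lemma 4.4 then counts the neurons.

### 5.2 From the Zero Set to a Distribution

*Proof of Theorem 5.1.* Fix $\delta$ and $\Omega$ so that (5) and Theorem 5.5 hold. Put $s_0=\mathcal Qf$ and $\chi=s_0^2/\Phi$. Then $0\le\chi\le1$ by Jensen's inequality. By (5), $s_0(x_0)=\theta f(x_0)$ and $\Phi(x_0)=\theta f(x_0)^2$. So at each point of $\Gamma x_0$, the function $\chi$ is continuous and equals $\theta$.

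Let $q$ be the density of the uniform mixture of isotropic Gaussians with a common variance, centered at the points of $\Gamma x_0$. As the variance tends to zero, both
$$A=\int\chi q\qquad\text{and}\qquad A_\Omega=\int_\Omega\chi q$$
tend to $\theta$. Fix the variance so that $A>\theta-\varepsilon$ and $A_\Omega>(1-\varepsilon)A$.

For $0<\eta\le1$, let $\|\cdot\|_\eta$ be the $L^2$ norm of the finite invariant measure
$$\frac{q(x)}{\eta+\Phi(x)}\,dx.\tag{6}$$
By monotone convergence, $c_\eta:=\|s_0\|_\eta^2$ increases to $A$ as $\eta\downarrow0$.

*The unconstrained network.* Invariance of (6) gives $\langle f,s_0\rangle_\eta=c_\eta$ and
$$\|f\|_\eta^2=\int\frac{\Phi q}{\eta+\Phi}\le1.$$
Hence, for small $\eta$,
$$\|c_\eta f-s_0\|_\eta^2\le(1-c_\eta)\,c_\eta\le(1-\theta+\varepsilon)\,c_\eta.\tag{7}$$

*Networks with few free orbits.* We claim that, for all small $\eta$, every $F$ as in (c) satisfies
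$$\|F-s_0\|_\eta^2\ge(1-\varepsilon)A\ge(1-\varepsilon)\,c_\eta.\tag{8}$$
Otherwise there are $\eta_k\to0$ and such networks $F_k$ with $\|F_k-s_0\|_{\eta_k}^2<(1-\varepsilon)A$. The density in (6) is at least $q/(1+\Phi)$, so the $F_k$ are bounded in $L^2$ on every ball. Let $h$ be a limit given by Lemma 4.3. Fatou's lemma yields
$$\int\frac{(h-s_0)^2}{\Phi}\,q\le(1-\varepsilon)A.$$
Since $s_0^2/\Phi\le1$, the function $h^2/\Phi$ is locally integrable. By Theorem 5.5, $h=0$ on $\Omega$. The integral is therefore at least $A_\Omega>(1-\varepsilon)A$, a contradiction.

Fix $\eta$ for which (7) and (8) hold. Normalize (6) to a probability distribution $P$, and rescale $s_0$ to a target $s$ with $\mathbb E_Ps^2=1$. The classes of networks involved are closed under rescaling, so (7) gives (a) and (8) gives (c). Part (b) holds because $s$ is a multiple of $\mathcal Qf$. ∎

## 6 Roles of the Dimension and the Distribution

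Theorem 5.1 assumes $n\ge3$ and uses a distribution designed for the purpose. We examine both features.

### 6.1 Planar Case

**Theorem 6.1.** *If $n\le2$, then $\kappa_{\rm LEN}(m)\le25(m+|G|)$ for every $m\geq1$.*

The proof is in Appendix D. In the plane, a boundary line passes through the interior of at most one fundamental arc of directions, so an average arc contains few of them. We splice the behavior of the network on two arcs and repeat the result around the circle. Thus Corollary 5.2 fails in the plane once $m$ and $|G|$ are both large.

### 6.2 Gaussian Case

**Theorem 6.2.** *Let $m$ be even. Let a cyclic group $G$ of odd order at least 3 act on $\mathbb C^m=\mathbb R^{2m}$ by multiplication with roots of unity. Under the standard Gaussian distribution, there is an invariant target on which GENs need more than $m|G|/9$ neurons to match GNs of size $m$.*

*Proof.* Take $s=\sum_i(-1)^i|z_i|^2/\sqrt2=x^\top Mx/\sqrt2$, where $M$ is a traceless diagonal matrix of signs. Then $\mathbb Es^2=2m$.

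For $f=\sum_i(-1)^i\sigma(\operatorname{Re}z_i)$, we have $\mathbb E[fs]=m/(2\sqrt\pi)$ and $\mathbb Ef^2=m(\pi-1)/(2\pi)$. The best multiple of $f$ therefore has loss $2m-m/(2\pi-2)$.

Now let $F$ be a GEN of size $k$. Its odd part $\ell$ in (1) is invariant, hence zero. Every hyperplane is free, and the normals in one orbit span a real plane. So $F$ depends only on $\Pi x$, for an orthogonal projection $\Pi$ of rank at most $2k/|G|$. The conditional expectation $\mathbb E[s\mid\Pi x]$ has second moment $\|\Pi M\Pi\|_{\rm Frob}^2\le\operatorname{rank}\Pi$. Hence $\mathcal L(F)\ge2m-2k/|G|$. Matching the GN requires $k\ge m|G|/(4\pi-4)>m|G|/9$. ∎

## 7 Conclusions

For 2-layer ReLU networks with $n\ge3$ and $m\ge6$, group averaging gives the smallest layer-wise equivariant model that can be guaranteed to match an unconstrained one. This holds for both neurons and free parameters. For permutation groups, a budget of one neuron fewer can remove almost all predictive power. In the plane the cost is additive. These are worst-case statements, and particular tasks may need much less. We have not determined the exact cost under Gaussian inputs for general groups.

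## Appendix A. Proof of Lemma 4.3

By (1), after passing to a subsequence we can write
$$F_k(x)=\ell_k(x)+\sum_{i=1}^rc_{ik}\,\sigma(\langle a_{ik},x\rangle).$$
Here $r$ is fixed, the $a_{ik}^\perp$ are the boundary hyperplanes of $F_k$, and the unit vectors $a_{ik}$ converge to vectors $a_i$. We choose their signs so that parallel limits are equal. For each limit $a$, put $J_{a,k}=\sum_{i:a_i=a}c_{ik}a_{ik}$.

Take a closed ball inside a chamber of the arrangement of limit hyperplanes. For large $k$, on this ball,
$$F_k(x)=\ell_k(x)+\sum_{a:\langle a,x\rangle>0}\langle J_{a,k},x\rangle.$$
The $L^2$ bound shows that the coefficients of this linear function are bounded in $k$. Comparing two chambers adjacent across $a^\perp$ shows that $J_{a,k}$ is bounded, and then so is $\ell_k$. Along a further subsequence all of them converge. So $F_k$ converges off the limit hyperplanes to a generalized response $h$, where we discard terms with $J_a=0$.

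If only one index has $a_i=a$, then $J_{a,k}$ is parallel to $a_{ik}$, so $J_a\in\mathbb Ra$. Thus the multiplicity of $a^\perp$ is at most the number of boundary hyperplanes converging to it. A separated open set contains at most $\omega(F_k)<m$ boundary hyperplanes of $F_k$. Hence $h$ is $m$-deficient. ∎

## Appendix B. Proof that the Choices in Example 5.4 Exist

We repeatedly use that $\dim H\ge2$, and that a finite union of proper subspaces is nowhere dense. Let $\Pi$ be the orthogonal projection onto $H$.

**(C1).** If a free hyperplane contains a fixed unit vector, take these as $H$ and $x_0$. Otherwise take any free $H$, and a unit vector $x_0\in H\setminus\Gamma w$ on no other translate of $H$. In both cases (C1) holds and $x_0\notin\Gamma w$.

**(C2).** Place a regular $2N$-gon in a two-dimensional subspace of $H$ containing $x_0$. Put its vertices at angles $k\pi/N-\pi/(4N)$ from $x_0$. Vertex 0 then has the strictly largest inner product with $x_0$, and vertex 1 has the strictly second largest. Translate along $x_0$ so that these two inner products are positive and all others are negative. Scale down, and then choose $\tau$. With this $\tau$, condition (C2) survives small affine perturbations of the polygon.

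**(C3).** Let $g\in\Gamma\setminus\{\pm I\}$. Since $H$ is free, $\Pi gw\ne0$. Also, $\Pi g|_H$ is not a scalar $\lambda$. Indeed, a nonzero vector in $H\cap g^{-1}H$ would give $|\lambda|=1$, and this would imply $gH=H$. Finally, $\Pi x\ne0$ for all $x\in\Gamma x_0$, because $x_0\notin\Gamma w$.

Consequently, outside a finite union of proper subspaces of $H$, a unit vector $w'$ satisfies
$$\Pi gw\notin\mathbb Rw',\qquad\Pi gw'\notin\mathbb Rw'\qquad(g\in\Gamma\setminus\{\pm I\}),$$
and is orthogonal to no point of $\Gamma x_0$. The displayed conditions say that neither $gH$ nor $gH'$ contains $H\cap H'$. In particular, the translates in (C3) are pairwise distinct.

Choose such a $w'$ close to a unit vector in $H\cap x_0^\perp$. Then $H\cap H'$ meets the open ball of radius $\tau/8$ about $x_0$. A generic point of this intersection serves as $y_1$.

**(C4).** Apply to the polygon a generic linear map of $H$ close to the identity. Then no $d_j$ is parallel to any of the nonzero vectors $\Pi u$, $u\in U\setminus\{w\}$. So none of the corresponding hyperplanes $u^\perp$ contains $H\cap d_j^\perp$. This subspace has dimension $n-2\ge1$, and a generic point of it serves as $z_j$. ∎

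## Appendix C. Proof of Theorem 5.5

All conditions on $\delta$ below depend only on $G$ and the data (C1)–(C4). They do not depend on $h$. Let $Z=\{\Phi=0\}$. For even $m$, omit every mention of $w'$, $H'$ and $y_1$.

**Step 1: Consequences of integrability.** We have $h=0$ almost everywhere on $Z$. In particular, $h$ vanishes almost everywhere on the open complement of $\bigcup_{u\in U}W_u(\delta)$. A hyperplane of $h$ cannot meet this complement, since its jump $J_a$ is nonzero. So it lies in the union of the wedges.

Next, suppose $Z$ contains a relatively open subset $S$ of a hyperplane $d^\perp$. Since $\sqrt\Phi$ is Lipschitz, $\Phi(x)=O(\langle d,x\rangle^2)$ near each $z\in S$. Thus $1/\Phi$ is not integrable near $z$. It follows that
$$\text{if }h\text{ agrees a.e. with a linear function near }z\in S,\text{ then that function vanishes at }z.\tag{9}$$

**Step 2: Hyperplanes inside the wedges.** For small $\delta$, every hyperplane contained in $\bigcup_uW_u(\delta)$ has the form $(u+v)^\perp$ with $u\in U$, $v\perp u$ and $\|v\|\le2\delta$.

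Suppose not, and take counterexamples for a sequence $\delta_k\to0$. A subsequence converges to a hyperplane inside $\bigcup_uu^\perp$, which must be one of the $u^\perp$. So the counterexamples are eventually $(u+\xi_k)^\perp$, with $\xi_k\perp u$, $\xi_k\to0$ and $\|\xi_k\|>2\delta_k$. We may assume that $\xi_k/\|\xi_k\|\to e$.

Choose a unit vector $y\in u^\perp$ with $\langle e,y\rangle>3/4$, lying on no other hyperplane $u'^\perp$ with $u'\in U$. The point $x_k=y-\langle\xi_k,y\rangle u$ lies on the $k$th counterexample and tends to $y$. For large $k$ it avoids the other wedges. It also avoids $W_u(\delta_k)$, since $|\langle u,x_k\rangle|>\frac32\delta_k>\delta_k\|x_k\|$. This is a contradiction.

**Step 3: Decomposition.** By Steps 1 and 2,
$$h=\ell+\sum_{u\in U}h_u.$$
Here $h_u$ has the form (3) with $u$ in place of $w$, and its atoms have norm at most $2\delta$.

For each $u$, fix a closed ball centered on $u^\perp$ and disjoint from the other hyperplanes $u'^\perp$. For small $\delta$, this ball avoids the other wedges $W_{u'}(2\delta)$, so $h-h_u$ is linear on it. The ball also contains open sets on both sides of $W_u(2\delta)$, and $h=0$ on these sets. On the negative side $h_u=0$, so $h-h_u=0$ on the whole ball. The positive side then shows that the jumps of $h_u$ satisfy $\sum_vJ_v=0$. This has three consequences.

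- Each $h_u$ is even and vanishes outside $W_u(2\delta)$.
- The linear term $\ell$ vanishes on an open set, so $\ell=0$.
- If $h_u\ne0$, then $\mu(h_u)\ge3$. Indeed, it has at least two atoms, and the jumps of two atoms of multiplicity 1 are linearly independent.

By (C1) and (C3), a small fixed neighborhood of $\{H,H'\}$ is separated. For small $\delta$ it contains all hyperplanes of $h_w$ and $h_{w'}$. Therefore
$$\mu(h_w)+\mu(h_{w'})<m.\tag{10}$$

**Step 4: The polygon.** Fix $r>0$ so that each closed ball $\bar B(z_j,r)$ meets no $u^\perp$ other than $H$, and $\bar B(y_1,r)$ meets none other than $H$ and $H'$. For small $\delta$, these balls avoid the wedges $W_u(2\delta)$ of the hyperplanes they do not meet.

On $B(z_j,r)$ we then have $h=h_w$ and $f=f_1$, and $f\circ g=0$ for $g\ne\pm I$. By (4), the patch $S_j=d_j^\perp\cap B(z_j,r)$ lies in $Z$. For every atom $v$ of $h_w$, the point $z_j-\langle v,z_j\rangle w$ lies in $S_j\cap(w+v)^\perp$ when $\delta$ is small. By (9) and Lemma 4.4(1), all atoms are balanced along $d_0,\dots,d_{N-1}$. Lemma 4.4(2) gives
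$$h_w=0\quad\text{or}\quad\mu(h_w)\ge2N.\tag{11}$$
If $m=2N$, then (10) forces $h_w=0$.

**Step 5: Odd sizes.** Define
$$D=\{y\in H:\|y-x_0\|<\tau/8\},\qquad R=\{y+tw:y\in D,\ |t|<\tau\delta/4\}.$$
Let $m=2N+3$. We show that $h_w=0$ on $R$. We may assume $h_w\ne0$. Then (10) and (11) give $\mu(h_{w'})\le2$, so $h_{w'}=0$ by Step 3. Hence $h=h_w$ on $B(y_1,r)$.

Consider the larger set
$$C=\{y+tw:y\in H,\ \|y-x_0\|<\tau,\ |t|<\tau\delta\}.$$
By (C2), exactly the neurons $k=0,1$ of $f_1$ are active on $C$, and there $f_1(x)=\delta\langle d_0,x\rangle>0$. Put $d_\pm=w'\pm\delta d_0\in H$. On $C\cap d_\pm^\perp$ we have $|\langle w',x\rangle|=\delta\langle d_0,x\rangle$, so $f_2=-f_1$. The translates $f\circ g$ with $g\ne\pm I$ vanish on $B(y_1,r)$. Therefore
$$S_\pm=d_\pm^\perp\cap C\cap B(y_1,r)\ \subset\ Z.$$
By (C4), $w'$ is parallel to no $d_j$. So for small $\delta$, the directions $d_0,\dots,d_{N-1},d_+,d_-$ are pairwise non-parallel.

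Let $y_\pm\in H$ be the orthogonal projection of $y_1$ onto $d_\pm^\perp$. These points tend to $y_1$ as $\delta\to0$. Thus $y_\pm\in D\cap S_\pm$ for small $\delta$.

Suppose the hyperplane of an atom $v$ meets $R$. Then $|\langle v,y\rangle|<\tau\delta/4$ for some $y\in D$. Since $\|v\|\le2\delta$ and $D$ has diameter $\tau/4$, we get $|\langle v,y_\pm\rangle|<3\tau\delta/4$. So for small $\delta$,
$$y_\pm-\langle v,y_\pm\rangle w\ \in\ S_\pm\cap(w+v)^\perp.$$
By (9) and Lemma 4.4(1), $v$ is balanced along both $d_+$ and $d_-$. Lemma 4.4(3) gives $\mu(h_w)\ge2N+3$, contradicting (10).

Thus no hyperplane of $h_w$ meets the convex set $R$, and $h_w$ is linear on $R$. By (9), this linear function vanishes on $S_+\cap R$ and on $S_-\cap R$. These are nonempty relatively open subsets of two different hyperplanes. Hence $h_w=0$ on $R$.

**Step 6: The neighborhood $\Omega$.** For either parity of $m$, we have shown that $h_w=0$ on $R$. By (C1) and (C3), for small $\delta$ there is an open ball $B_0\subset R$ centered at $x_0$ such that:

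- $gB_0$ avoids $W_w(2\delta)$ whenever $gx_0\ne\pm x_0$;
- $gB_0$ avoids $W_{w'}(2\delta)$ for all $g\in\Gamma$.

Set $\Omega=\Gamma B_0$, which does not depend on $h$. If $gx_0=\pm x_0$, then $gB_0=\pm B_0$. Since $h_w$ is even, it follows that both $h_w$ and $h_{w'}$ vanish on $\Omega$.

Now apply this conclusion to $h\circ g$ for each $g\in\Gamma$. These functions satisfy the same hypotheses as $h$, and their pieces are the functions $h_u\circ g$. Every $h_u$ becomes the piece at $w$ or $w'$ for some $g$. As $\Omega$ is invariant, every $h_u$ vanishes on $\Omega$, and so does $h$. ∎

## Appendix D. Proof of Theorem 6.1

For $n=1$ we have $|G|\le2$, and (2) suffices. Let $n=2$, put $\nu=|\bar G|$, and fix a task and a GN $F$ of size $m$.

**Making the linear part invariant.** Write $F=\ell+e$ as in (1), with $e$ even. By Carathéodory's theorem in dimension two, $\mathcal Q\ell$ is a convex combination of three functions $\ell\circ g$. Replace $F$ by the same combination of the functions $F\circ g$. By convexity the loss does not increase. We may thus assume that $\ell$ is invariant and that $e$ has at most $3m$ boundary lines.

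**Invariant candidates.** The group $\bar G$ acts faithfully, as a cyclic or dihedral group, on the circle of lines through the origin. Choose an arc $\mathcal I$ containing exactly one line of each orbit. Its $\nu$ translates have disjoint interiors.

For $g\in\bar G$, let $e_g$ be the $\Gamma$-invariant function that agrees with $e\circ g$ on the lines of $\mathcal I$. It may be discontinuous. Put $F_g=\ell+e_g$. For each $x$, the multisets $\{e_g(x)\}_g$ and $\{e(gx)\}_g$ coincide. Hence
$$\frac1\nu\sum_{g\in\bar G}\mathcal L(F_g)=\mathcal L(F).\tag{12}$$
Let $k_g$ be the number of boundary lines of $e\circ g$ in the interior of $\mathcal I$. Then $\sum_gk_g\le3m$.

**Splicing two candidates.** Put $T=6m/\nu$. Call $g$ *light* if $k_g\le T$, and *heavy* otherwise. Light elements exist. Let $b$ be a light element of least loss, and put $\Delta=\mathcal L(F_b)-\mathcal L(F)$. If $\Delta\le0$, set $\tilde F=F_b$.

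Otherwise (12) and the choice of $b$ give
$$\sum_{g\text{ heavy}}\big(\mathcal L(F_b)-\mathcal L(F_g)\big)\ge\nu\Delta.$$
For each heavy $g$, partition $\mathcal I$ into arcs by cutting at every $(\lfloor T\rfloor+1)$-th boundary line of $e\circ g$. Each arc has at most $T$ of these lines in its interior. The number of arcs is at most $k_g/T+1\le2k_g/T$. So there are at most $\nu$ pairs consisting of a heavy $g$ and one of its arcs.

The loss is additive over a partition of the inputs. Hence, for one such pair, replacing $F_b$ by $F_g$ on the orbit of the arc lowers the loss by at least $\Delta$. Let $\tilde F$ be the result.

In both cases, $\tilde F$ is invariant and $\mathcal L(\tilde F)\le\mathcal L(F)$. It is continuous away from the at most $4\nu$ lines in the orbits of the endpoints of $\mathcal I$ and of the chosen arc. It has at most $2T\nu=12m$ other boundary lines.

**Restoring continuity.** Keep the values of $\tilde F-\ell$ on each exceptional line. On the sectors of small angle $\gamma$ on either side, interpolate linearly between the values on the bounding rays. The result is even, invariant, continuous, positively homogeneous and piecewise linear. It has at most $12m+12\nu$ boundary lines. As $\gamma\to0$, it converges pointwise to $\tilde F-\ell$ and stays bounded by a fixed multiple of $\|x\|$. It therefore converges in $L^2(P)$.

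Such a function equals $\sum_ic_i|\langle a_i,x\rangle|$ over its boundary lines. Indeed, subtracting these terms with the appropriate coefficients leaves an even linear function, which is zero. The unit vectors $\pm a_i$ are permuted by $G$, and the coefficients are constant on orbits. So the function is a LEN with two neurons per line. Adding two fixed neurons for $\ell$ gives LENs of size at most
$$24m+24\nu+2\le25(m+|G|)$$
whose losses tend to $\mathcal L(\tilde F)\le\mathcal L(F)$. ∎
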